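# Weak Learnability in Few-Shot Classification with Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with the Neural Tangent Kernel (NTK) replaces the inner loop of MAML by regression with a meta-learned kernel. We determine, up to polynomial factors, when any such kernel can improve on the trivial predictor in few-shot classification with a fixed number of independently drawn classes. The answer is one parameter $\rho$, which measures what a bounded comparison between the query and a single support example reveals about the class. With $k$ shots, no linearized inner loop lowers the squared, hinge or cross-entropy loss by more than a fraction $O(k\rho^{\kappa})$, for a constant $\kappa>0$. The dimension, norm and conditioning of the kernel are unrestricted, and the coefficients may be chosen by an oracle. Conversely, if examples carry independent random tags, closed-form adaptation with a suitable NTK lowers the squared loss by $\Omega(\rho^2)$ using $O(\rho^{-4})$ shots. It follows that every kernel fails in these losses when three examples of a class are nearly independent, whereas near-independence of two examples is not enough. On an explicit problem that one MAML step solves from three shots, every linearized inner loop needs exponentially many. Our results concern the best initialization, not how meta-training finds it.

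## 1 Introduction

Model Agnostic Meta-Learning (MAML) (Finn et al., 2017) adapts a network to each task by gradient descent. Zhou et al. (2021) proposed to adapt instead in the function space of the network's NTK (Jacot et al., 2018), where the inner loop has a closed form. Their algorithm, Meta-RKHS-II, belongs to a large family in which the adapted predictor is a combination of kernel functions centered at the support examples. Other members are prototypical networks (Snell et al., 2017), ridge and SVM heads (Bertinetto et al., 2019; Lee et al., 2019), and ANIL (Raghu et al., 2020).

What is lost by linearizing the inner loop? Comparing two objectives at the same parameters does not settle this, because meta-training may find a different kernel that suits the linearized rule. One has to reason about all kernels at once.

The standard tool for this is a dimension argument (Allen-Zhu & Li, 2019; Kamath et al., 2020; Mei et al., 2021; Hsu, 2025). A kernel method with $n$ samples predicts from an $n$-dimensional space. If the inputs are independent of the target, then so is this space, and it cannot approximate many orthogonal targets. Few-shot classification violates the premise. The support inputs are drawn from the very classes to be learned, so the space adapts to the task. We will see that this effect can be very strong, and we identify its limit.

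Our main contributions, for a fixed number of independently drawn classes, are:

- We prove a lower bound for every linearized inner loop on every problem, in terms of one parameter $\rho$. It covers the usual convex losses and needs no norm or margin assumption.
- We show that Meta-RKHS-II, with random tags, matches this bound up to polynomial factors. This characterizes weak learnability for the whole family.
- We apply the characterization to classes that are curves over a finite field. Lines are learned in closed form, with tags, from a number of shots independent of the field size. Parabolas defeat every kernel, although one MAML step learns them from three shots.

## 2 Preliminaries

### 2.1 Few-Shot Classification

A *problem* consists of a finite input space $\mathcal X$, a prior on finitely many classes $c$, and a distribution $p_c$ on $\mathcal X$ for each class. Our general bounds depend neither on $|\mathcal X|$ nor on the number of classes. Let $p=\mathbb E\,p_c$, which we take to have full support. Let $P_r=\mathbb E\,p_c^{\otimes r}$ be the law of $r$ examples of one random class. We write $\mu f$ for $\mathbb E_{x\sim\mu}f(x)$ and $|\cdot|$ for the Euclidean norm.

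An $N$-way $k$-shot task $\mathcal T$ consists of independent classes $c_1,\dots,c_N$ and a support list $S$ with $k$ independent labeled examples of each. Put $n=Nk$. A query has a uniform label $j$ and an input $x\sim p_{c_j}$. The label is encoded as $y_j=e_j-\mathbf 1/N$. A learner returns scores $h:\mathcal X\to\mathbb R^N$.

We call a loss $\ell$ *admissible* if there is a convex $\varphi:\mathbb R\to[0,\infty)$ with
$$\ell(h,j)\ge \frac1{N-1}\sum_{l\ne j}\varphi(h_j-h_l),\qquad \ell(0,j)=\varphi(0)>0 .$$
The three standard losses are admissible:

- The squared loss $|h-y_j|^2$, with $\varphi(m)=\frac{N-1}{N}(1-m)^2$.
- Cross-entropy, with $\varphi(m)=\log(1+(N-1)e^{-m})$, by concavity of the logarithm.
- The multiclass hinge loss, with $\varphi(m)=(1-m)_+$.

The *gain* of a learner is $1-\mathbb E\,\ell(h(x),j)/\varphi(0)$. The trivial predictor $h=0$ has gain $0$, and a predictor with zero loss has gain $1$.

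To *tag* a problem is to append to every example an independent draw from a fixed finite distribution. Tags carry no information about the class. They only supply the kernel with randomness.

### 2.2 Linearized Adaptation

Let $f_\theta$ be the meta-model and $\Theta$ its NTK. For an adaptation time $t\in(0,\infty]$, Meta-RKHS-II predicts
$$h(x)=f_\theta(x)+\int_0^t \Theta(x,S)\,e^{-u\Theta(S,S)}\big(Y-f_\theta(S)\big)\,du, \tag{1}$$
where $Y$ holds the support labels. Every positive semidefinite kernel $K$ on $\mathcal X$ can occur here with $f_\theta=0$. Indeed, take a network computing a feature map of $K$, followed by a linear readout with zero weights and no bias.

**Definition 1.** A learner is *linearized of order $s$* if there are spaces $U_z$ of functions on $\mathcal X$, one for each $z\in\mathcal X$ and each of dimension at most $s$, such that on every task every coordinate of $h$ lies in $\sum_{z\in S}U_z$.

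The spaces may depend arbitrarily on the problem. The choice of $h$ may depend arbitrarily on the task, including its hidden classes.

Rule (1) has order $N+1$. So does ANIL, and prototype, ridge and SVM heads have order at most three. Gradient descent on a linearized network with its full matrix-valued NTK has order $N^2+N$, for any loss on the support predictions and any number of steps. Features computed jointly from several support examples, as with batch statistics, are not covered.

Throughout, constants depend only on $N$ and $s$.

## 3 Weak Learnability in RKHS

### 3.1 The Comparison Signal

**Definition 2.** The *comparison signal* of a problem is
$$\rho=\max_{g:\mathcal X^2\to[-1,1]}\ \mathbb E_{c}\,\mathbb E_{z\sim p_c}\big|(p_c-p)\,g(\cdot,z)\big| .$$

The function $g$ compares a query with one example $z$ and does not know the class. Because of the absolute value, the direction in which the comparison is biased may depend on the class. Tags do not change $\rho$: one can average over the tag of the query and optimize over that of $z$.

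The signal lies between the dependence of two examples and that of three:
$$\|P_2-p^{\otimes2}\|_1\ \le\ \rho\ \le\ 2\,\|P_3-p^{\otimes3}\|_1^{1/2}. \tag{2}$$
The first inequality follows by dropping the absolute value. For the second, take an optimal $g$ and put $\bar g(x,z)=g(x,z)-p\,g(\cdot,z)$. By Jensen's inequality, $\rho^2\le P_3[\bar g(x,z)\bar g(x',z)]$. The integrand is bounded by $4$ and has mean zero under $p^{\otimes 3}$.

### 3.2 A Lower Bound for Every Linearized Inner Loop

The following is our main result.

**Theorem 1.** *For all $N\ge2$ and $s\ge1$ there are $C,\kappa>0$ with the following property. For every problem, every $k$ and every admissible loss, every linearized learner of order $s$ has gain at most $Ck\rho^{\kappa}$.*

By (2), if three examples of a class are exponentially close to independent, then every kernel needs exponentially many shots to reach a constant gain.

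For bounded features with bounded coefficients, the theorem would follow quickly from the definition of $\rho$. The difficulty is that kernel inversion can produce enormous terms that nearly cancel. The hinge and cross-entropy losses also allow the score itself to be enormous. The proof in Appendix A has three ideas.

1. Examples of one class are nearly pairwise independent. This forces their cancellations, when observed on *another* class, into a single low-dimensional space that does not depend on the task.
2. After this space is removed, each example contributes a term that is bounded outside a small set. Large terms can still cancel on the example's own class. Clipping them at asymmetric levels preserves the margin despite this.
3. Inputs and tasks are first rescaled so that the margin is of order at least $\eta$, while clipping costs only about $\eta^{3/2}$.

### 3.3 Closed-Form Adaptation Attains the Bound

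**Theorem 2.** *For every problem, every $k$ and every $t\in(0,\infty]$, there are tags and a meta-model for which rule (1) has gain at least $\rho^2/(2N^2)-Ck^{-1/2}$ in the squared loss.*

The kernel uses the tags to give support examples different roles, on widely separated scales. Inverting its Gram matrix then carries out a two-stage algorithm. Some examples serve as landmarks $z$, and others estimate the direction in which $g(\cdot,z)$ is biased. The kernel is very ill-conditioned, and we do not propose it as a practical choice.

Theorems 1 and 2 immediately give the characterization.

**Corollary 3.** *Fix $N$ and $s\ge N+1$. For a sequence of problems indexed by $d$, with tags allowed, the following are equivalent.*

1. *Some linearized learner of order $s$ has gain at least $1/\mathrm{poly}(d)$ in some admissible loss with $\mathrm{poly}(d)$ shots.*
2. *Meta-RKHS-II, with some meta-model, has gain at least $1/\mathrm{poly}(d)$ in the squared loss with $\mathrm{poly}(d)$ shots.*
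3. *$\rho\ge1/\mathrm{poly}(d)$.*

**Connection with dimension bounds.** Kamath et al. (2020) characterize the kernel learning that is certified by dimension or norm bounds. Their lower bound for unrestricted kernel learning fixes one input distribution for all targets. Theorem 1 needs neither restriction, and uses the independence of the classes instead. Corollary 3 is analogous to the characterization of weak statistical query learning by Blum et al. (1994).

**Connection with similarity functions.** Using examples as landmarks for a bounded, possibly indefinite similarity comes from the theory of Balcan et al. (2008). Theorem 2 implements their scheme within (1). Theorem 1 is a converse: any successful linearized learner, however ill-conditioned, implies the existence of a weakly useful bounded similarity.

**Connection with matrix scaling.** Lemma 7 uses a regularized block version of the transform of Forster (2002). Deducing low dimension from relations with little pairwise overlap is the idea behind the design matrix bounds of Barak et al. (2011). The reweighting in Lemma 8 and the sampling step in Lemma 7 follow Cohen et al. (2015).

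## 4 Examples and Separations

Let $q=2^d$ and $\mathcal X=\mathbb F_q^2$. In the *lines* problem, a class is the uniform distribution on the graph of a uniformly random polynomial of degree at most one. In the *parabolas* problem, the degree is at most two.

### 4.1 Lines

**Theorem 4.** *On the lines problem, for every $k$ and $t\in(0,\infty]$, there are tags and a meta-model for which rule (1) has squared loss $O(k^{-1/2}+q^{-1})$.*

Here $\|P_2-p^{\otimes2}\|_1\le2/q$, so no one-shot learner has accuracy above $1/N+1/q$. By inequality (3) below, for any kernel bounded by one, a predictor with constant gain must have RKHS norm $\Omega(\sqrt q)$ in root mean square. Closed-form adaptation nevertheless reaches a small constant loss from a constant number of shots. In particular, $\rho$ cannot be replaced by pairwise dependence in Theorem 1.

### 4.2 Parabolas

**Theorem 5.** *On the parabolas problem, every linearized learner of order $s$ has gain at most $Ck\,2^{-\kappa d/2}$ in every admissible loss. In contrast, there are a ReLU network of size $\mathrm{poly}(d)$, an initialization and a step size for which one gradient step on all parameters, with three shots, gives squared loss $O(2^{-d})$.*

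The usual reduction to a fixed input distribution does not yield this lower bound. Simulating the support set from a class-independent pool takes about $kq$ points, and $O(q)$ random features already give constant gain. The MAML initialization is built by hand, in the manner of Finn & Levine (2018) and Abbe & Sandon (2020).

### 4.3 Accuracy

Theorem 1 concerns convex losses. Strong explicit dimension bounds for the 0/1 loss face an open problem in circuit complexity, even for a fixed input distribution (Kamath et al., 2020). For a random problem, a counting argument in the style of Ben-David et al. (2002) gives a polynomial separation in accuracy. The separation appears exactly at the second shot.

**Theorem 6.** *(a) For every problem and finite $t>0$, rule (1) with some meta-model attains the Bayes accuracy at $k=1$.*

*(b) For every positive multiple $T$ of $N$, there is a problem on which one gradient step of a ReLU network of size $\mathrm{poly}(T)$ has two-shot accuracy $1-O(1/T)$, while for every $k$, every linearized learner of order $s$ (without tags) has accuracy at most $1/N+O(\sqrt{k\log T/T})$.*

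Part (a) is a simple observation about the positive-pair kernel studied by Johnson et al. (2023).

## 5 Conclusion

With independently drawn classes and convex losses, linearized adaptation learns weakly from polynomially many shots exactly when comparison with one support example carries an inverse-polynomial signal. Given random tags, the closed form of Zhou et al. (2021) is in this sense as strong as any linearized inner loop. A nonlinear inner loop can be exponentially stronger. We have not optimized $\kappa$, and we do not characterize the number of shots needed to approach the Bayes loss.

## A Proof of Theorem 1

**Theorem 1.** *Every linearized learner of order $s$ has gain at most $Ck\rho^\kappa$ in every admissible loss.*

For any vector-valued $F$ with $|F|\le1$,
$$\mathbb E_c|(p_c-p)F|^2=(P_2-p^{\otimes2})\langle F(x),F(z)\rangle\le\|P_2-p^{\otimes2}\|_1\le\rho. \tag{3}$$
Suppose $\rho\le1$ and $|g|\le1$. For any entry $z$ of the support list and any label $j$,
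$$\mathbb E\,|(p_{c_j}-p)g(\cdot,z)|\le\sqrt\rho. \tag{4}$$
This follows from Definition 2 if $z$ has label $j$, and from (3) otherwise.

### A.1 Three Lemmas

The first lemma confines cancellations to a space drawn independently of the task.

**Lemma 7.** *Let $L\ge k$ be an integer and $\rho\le L^{-2}$. Fix a distribution $\mu$ on $\mathcal X$ and a space $W$ of functions with $\dim W\le L$. Let $(z_1,\dots,z_k)\sim P_k$. Independently, let $V$ be the sum of the spaces $U_{z'}$ over $L^3-1$ independent points $z'\sim p$. With probability $1-O(k/L)$, all $f_i\in U_{z_i}$ and $w\in W$ satisfy*
$$\max_i\ \operatorname{dist}_{L^2(\mu)}(f_i,V)^2\le 2L\,\Big\|w+\sum_i f_i\Big\|_{L^2(\mu)}^2 .$$

*Proof.* We work in $L^2(\mu)$. Choose linear maps $\Phi_z$ from $\mathbb R^s$ onto $U_z$, and fix $\epsilon>0$. Brouwer's theorem, applied on the set $\{0\preceq\Omega_z\preceq\epsilon^{-1}I\text{ for all }z\}$, gives matrices with
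$$\Omega_z=(\epsilon I+\Phi_z^\top M^{-1}\Phi_z)^{-1},\qquad M=I+L^2\,\mathbb E_{z\sim p}\,\Phi_z\Omega_z\Phi_z^\top .$$
Put $Y_z=\Phi_z\Omega_z^{1/2}$ and $Z_z=M^{-1/2}Y_z$. Then
$$Z_z^\top Z_z=I-\epsilon\Omega_z,\qquad \|Z_z\|_F^2\le s,\qquad \mathbb E_{z\sim p}Z_zZ_z^\top\preceq L^{-2}I .$$

*Near-orthogonality.* For independent $z,z'\sim p$ we get $\mathbb E\|Z_z^\top Z_{z'}\|_F^2\le s/L^2$. By (2), the pairs with $P_2(z,z')>2p(z)p(z')$ have $P_2$-measure at most $\rho$. On all other pairs, $P_2$ is dominated by $2p^{\otimes2}$.

Let $\Pi$ be the orthogonal projection onto $M^{-1/2}W$, so that $\mathbb E\|\Pi Z_z\|_F^2\le1/L$. By Markov's inequality, except with probability $k^2\rho+32k^2s/L^2+4k/L$,
$$\sum_{i\ne j}\|Z_{z_i}^\top Z_{z_j}\|_F^2\le\frac1{16},\qquad\sum_i\|\Pi Z_{z_i}\|_F^2\le\frac14 .$$
Write $f_i=\Phi_{z_i}\alpha_i=Y_{z_i}\beta_i$, where $\beta_i=\Omega_{z_i}^{-1/2}\alpha_i$. Since $M\succeq I$,
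$$\Big\|w+\sum_if_i\Big\|^2\ge\Big\|(I-\Pi)\sum_iZ_{z_i}\beta_i\Big\|^2\ge|\beta|^2-\epsilon|\alpha|^2-\tfrac14|\beta|^2-\tfrac14|\beta|^2. \tag{5}$$

*Approximation by $V$.* Let $\Sigma=L^{-1}\sum_{z'}Y_{z'}Y_{z'}^\top$, summed over the points that define $V$. For $z=z_i$, put
$$H=L^{-1}Y_z^\top(I+\Sigma)^{-1}Y_z,\qquad \Sigma^+=\Sigma+L^{-1}Y_zY_z^\top .$$
The operator $\Sigma^+$ is a sum of $L^3$ i.i.d. terms and has mean $M-I$. The Woodbury identity gives $H(I+H)^{-1}=L^{-1}Y_z^\top(I+\Sigma^+)^{-1}Y_z$. By exchangeability and concavity,
$$\mathbb E\operatorname{tr}H(I+H)^{-1}=L^{-3}\,\mathbb E\operatorname{tr}\Sigma^+(I+\Sigma^+)^{-1}\le L^{-3}\operatorname{tr}(M-I)M^{-1}\le s/L .$$
Hence $\|H\|\le1$ for all $i$, except with probability $2ks/L$.

The projection onto $V^\perp$ is at most $(I+\Sigma)^{-1}$. Together with (5), this gives
$$\operatorname{dist}(f_i,V)^2\le L|\beta_i|^2\le2L\Big(\Big\|w+\sum_jf_j\Big\|^2+\epsilon|\alpha|^2\Big).$$
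The probability space is finite, so the good event is the same along some sequence $\epsilon\to0$. Taking this limit proves the lemma. ∎

The second lemma transfers bounds from a sample of one class to most of $\mathcal X$.

**Lemma 8.** *Let $U$ be a space of functions with $\dim U\le D$, and let $0<\delta<1$. There is $w:\mathcal X\to[0,1]$ with $p(w<1)\le\delta$ and*
$$w(x)u(x)^2\le(D/\delta)\,p(wu^2)\qquad\text{for all }x\in\mathcal X,\ u\in U .$$
*Moreover, let $\hat p$ be the empirical distribution of $J$ examples of a random class. Except with probability $4D^2/(\delta J)+4(D/\delta)^2\rho$, we have $p(wu^2)\le2\hat p(u^2)$ for all $u\in U$.*

*Proof.* Let the coordinates of $\phi:\mathcal X\to\mathbb R^D$ span $U$. For $\epsilon>0$, Brouwer's theorem gives $w$ with
$$w=1/\max(1,\phi^\top M^{-1}\phi),\qquad M=\epsilon I+(D/\delta)\,p(w\phi\phi^\top).$$
The function $w\phi^\top M^{-1}\phi$ is at most $1$, equals $1$ where $w<1$, and has mean at most $\delta$. Therefore $p(w<1)\le\delta$ and $w\phi\phi^\top\preceq M$. Let $\epsilon\to0$ along a sequence on which $w$ converges and the set $\{w=1\}$ is constant. This proves the first claim.

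Let $\psi$ list an orthonormal basis of $U$ for the form $p(wuv)$, modulo its null space. Null functions vanish wherever $w>0$. The matrix function $F=w\psi\psi^\top$ satisfies $pF=I$, $\|F\|_F\le D/\delta$ and $p\|F\|_F\le D$. By (3),
$$\mathbb E\|\hat pF-I\|_F^2\le D^2/(\delta J)+(D/\delta)^2\rho .$$
Outside the stated probability we thus have $\hat pF\succeq I/2$. Since $w\le1$, the second claim follows. ∎

The third lemma handles thresholds that depend on the task. It uses the weighted cutting theorem (Chazelle & Friedman, 1990; Matoušek, 1991):

> Given $r\ge1$ and finitely many weighted hyperplanes in $\mathbb R^m$ of total weight one, $\mathbb R^m$ can be covered by $O_m(r^m)$ relatively open convex cells such that, for each cell, the hyperplanes that meet it without containing it have total weight at most $1/r$.

**Lemma 9.** *Let $\rho\le1$. Fix $G\subseteq\mathcal X$ and spaces $U'_z$ of dimension at most $s$. For every entry $z$ of the support list, every label $j$ and every $r\ge1$,*
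$$\mathbb E\sup_{b\in U'_z,\ \tau\in\mathbb R}\big|(p_{c_j}-p)(G\cap\{b>\tau\})\big|\le1/r+O(r^{s+1}\sqrt\rho).$$

*Proof.* Fix $z$ and parametrize the pairs $(b,\tau)$ by $\mathbb R^{s+1}$. Apply the cutting theorem to the hyperplanes $b(x)=\tau$, with weights $p(x)$. For each cell, let $A^-$ and $A^+$ be the intersection and the union of the sets $G\cap\{b>\tau\}$ over that cell. Then $p(A^+\setminus A^-)\le1/r$.

The supremum is therefore at most $1/r+\sum|(p_{c_j}-p)(A^\pm)|$, where the sum runs over cells and signs. Number the cells for each $z$, padding with empty sets. Each indicator is then a fixed function of $(x,z)$, and (4) applies to it. ∎

### A.2 Reduction to Two Classes

Suppose a learner has gain $\gamma>0$. By fixing its randomness, we may assume it is deterministic. Since $\varphi$ is convex and nonnegative, there is $\lambda\in\mathbb R$ with
$$\varphi(m)\ge\varphi(0)\big(1-\min(\lambda m,1)\big).$$
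Average over pairs of labels and rename the best pair as $1,2$. Then $f=\lambda(h_1-h_2)\in\sum_{z\in S}U_z$ satisfies
$$\mathbb E\min(yf(x),1)\ge\gamma .$$
From now on, the query has $y=1$ and $x\sim p_{c_1}$, or $y=-1$ and $x\sim p_{c_2}$, with equal probability. We write $\mathbb E_x$ for expectation over the query given the task.

Set $L=\lceil C_0k/\gamma\rceil$ and $\eta=L^{-C_1}$, where $C_0$ and $C_1$ are large integer constants. We derive a contradiction from the assumption
$$\rho\le\eta^{4s+8}. \tag{6}$$
This proves the theorem with $\kappa=1/(C_1(4s+8))$ and $C=2C_0$.

We use two conventions. We write $a\lesssim b$ if $a\le L^{C'}b$ for a constant $C'$ independent of $C_0$ and $C_1$. An event holds *typically* if it fails with probability $O(k/L)$, again with a constant independent of $C_0$ and $C_1$. By Markov's inequality, a nonnegative variable with mean $\lesssim b$ is typically $\lesssim b$.

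### A.3 Rescaling

Minimize
$$\tfrac12\mathbb E\log\big(1+f(x)^2e^{-2a(x)-2a'(\mathcal T)}\big)+L\eta\,\mathbb E\,a(x)+\eta\,\mathbb E\,a'(\mathcal T)$$
over nonnegative functions $a$ on inputs and $a'$ on tasks of positive probability. The problem is finite-dimensional and coercive, so a minimizer exists.

Put $\bar f=fe^{-a-a'}$ and $\chi=\bar f^2/(1+\bar f^2)$. The optimality conditions are
$$\mathbb E[\chi\mid\mathcal T]\le\eta\ \text{ with equality if }a'(\mathcal T)>0,\qquad\mathbb E[\chi\mid x]\le L\eta\ \text{ with equality if }a(x)>0. \tag{7}$$
The query has marginal law $p$, so $p(a>0)\le1/L$.

Replace every $U_z$ by $e^{-a}U_z$, and replace $f$ by $e^{-a}f$. We now have $\mathbb E\min(yf,1)\ge\gamma-1/L$ and $\bar f=f/\omega$, where $\omega=e^{a'(\mathcal T)}\ge1$. By (7), on every task,
$$p_{c_j}(|\bar f|>1)\le4\eta\qquad(j=1,2). \tag{8}$$

### A.4 Decomposition

**Claim.** *There are sets $G$ and $O_z$, spaces $U'_z$ of dimension at most $s$, a vector function $g_0$ with $|g_0|\le1$, and a number $1\le B\lesssim\eta^{-1/2}$, none depending on the task, such that:*

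1. *$p(G^c)\le2/L^2$ and $p(O_z)\lesssim\eta$ for all $z$. For every $x\in G$, $p\{z:x\in O_z\}\lesssim\eta$.*
2. *Typically, $\bar f=\langle\alpha,g_0\rangle+\sum_{z\in S}b_z$ on $G$, where $|\alpha|\le B$, $b_z\in U'_z$, and $|b_z|\le B$ outside $O_z$.*

*Proof.* Draw $V$ as in Lemma 7. Put $D=sL^3$ and $\delta=D^2L^2\eta$. For each $z\in\mathcal X$, apply Lemma 8 to $V+U_z$ with parameter $\delta$, and call the weight $w_z$. Apply it also to $V$ with parameter $L^{-2}$, and call the weight $w_0$. Define
$$O_z=\{w_z<1\},\qquad G=\{w_0=1\}\cap\big\{x:\ p\{z:x\in O_z\}\le L^2\delta\big\}.$$
Property 1 follows from Markov's inequality.

Let $\pi_z:U_z\to V$ be a linear map that gives a best approximation in the seminorm $p(w_zu^2)^{1/2}$. Put $U'_z=(I-\pi_z)U_z$. Write $\bar f=\sum_{z\in S}f_z$ with $f_z\in U_z$, and set
$$b_z=f_z-\pi_zf_z,\qquad u=\sum_{z\in S}\pi_zf_z\in V .$$

*The terms $b_z$.* Draw $J=1/(L\eta)$ further examples, called probes, from each of $c_1$ and $c_2$. By (8), typically $|\bar f|\le1$ on all probes.

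For a label $i$, let $\hat p$ be the empirical distribution of the probes of $c_2$ if $i=1$, and of $c_1$ otherwise. Let $W$ be the sum of the spaces $U_z$ over the support examples whose label is not $i$. The examples with label $i$ are independent of $(\hat p,W)$.

We may therefore apply Lemma 7 conditionally on $(\hat p,W)$, and Lemma 8 conditionally on $(V,z)$ for each $z$ with label $i$. Each application of Lemma 8 fails with probability $O(1/L)$, by (6) and the choice of $\delta$. So typically, for all $z\in S$,
$$p(w_zb_z^2)=\min_{v\in V}p\big(w_z(f_z-v)^2\big)\le2\operatorname{dist}_{L^2(\hat p)}(f_z,V)^2\le4L .$$
Outside $O_z$, Lemma 8 then gives $b_z^2\le4LD/\delta\le4L/\eta$.

*The term $u$.* Consider the first $D^2L^3\le J$ probes of $c_1$. By (2), each lies in $\bigcup_{z\in S}O_z$ with probability at most $n(\delta+\rho)\lesssim\eta$. For large $C_1$, typically none of them does. In that case $u=\bar f-\sum b_z$ satisfies $|u|\lesssim\eta^{-1/2}$ on these probes. Lemma 8 for $w_0$ then typically gives $p(w_0u^2)\lesssim1/\eta$.

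Let $\psi$ be the orthonormal basis of $V$ from the proof of Lemma 8. On $G$ we have $|\psi|^2\le DL^2$. Put $g_0=\mathbf 1_G\psi/(L\sqrt D)$. Then $u=\langle\alpha,g_0\rangle$ on $G$, with $|\alpha|\lesssim\eta^{-1/2}$.

Finally, fix a value of $V$ for which the total failure probability is at most its average. Property 2 does not refer to the probes, so it holds typically over the task. ∎

### A.5 Asymmetric Clipping

Put $Q=(n+1)B$. Obtain $\tilde b_z$ by clipping $b_z$ to the interval

- $[-Q,\,nQ]$ if $z$ has label $1$,
- $[-nQ,\,Q]$ if $z$ has label $2$,
- $[-Q,\,Q]$ otherwise.

Let $\tilde f=\langle\alpha,g_0\rangle+\sum_{z\in S}\tilde b_z$, so that $|\tilde f|\lesssim\eta^{-1/2}$.

Call a query *crowded* if $x\in O_z\cap O_{z'}$ for two different entries of $S$, at least one of which has a label different from that of the query. We claim that every uncrowded query in $G$ satisfies
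$$y\tilde f(x)\ge\min(y\bar f(x),1). \tag{9}$$
By symmetry, take $y=1$. If no term is clipped from above, then $\tilde f\ge\bar f$. Otherwise some $b_z$ is clipped from above, which forces $x\in O_z$. There are two cases.

- If $z$ has label $1$, then $x\notin O_{z'}$ for all $z'$ with other labels. Every other term $\tilde b_{z'}$ is then at least $-Q$, and $\tilde f\ge nQ-(n-1)Q-B\ge1$.
- If $z$ has another label, then $x$ lies in no other $O_{z'}$. Hence $\tilde f\ge Q-nB\ge1$.

This proves (9).

Next we bound the probability that the query is in $G$ and crowded. Take two entries $z,z'$, where the label of $z'$ differs from that of the query.

- If $z$ has the label of the query, then $z'$ is independent of $(x,z)$. The probability that $x\in G\cap O_z\cap O_{z'}$ is at most $(\delta+\rho)L^2\delta$.
- Otherwise $(z,z')$ is independent of $x$, and its law is within $\rho$ of $p^{\otimes2}$. The probability is at most $(L^2\delta)^2+\rho$.

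The sum over all pairs is $\lesssim\eta^2$. A crowded query violates (9) by at most $1+|\tilde f|\lesssim\eta^{-1/2}$. So typically
$$\mathbb E_x\mathbf 1_G\min(y\bar f,1)-\mathbb E_x\mathbf 1_G\,y\tilde f\ \lesssim\ \eta^{3/2}. \tag{10}$$

It remains to bound $\mathbb E_x\mathbf 1_Gy\tilde f=\frac12(p_{c_1}-p_{c_2})(\mathbf 1_G\tilde f)$. By (3), the term $\langle\alpha,g_0\rangle$ typically contributes $\lesssim B\sqrt\rho$. A function $b$ clipped to $[\tau_0,\tau_1]$ equals
$$\tau_0+\int_{\tau_0}^{\tau_1}\mathbf 1\{b>\tau\}\,d\tau .$$
Hence $|(p_{c_j}-p)(\mathbf 1_G\tilde b_z)|$ is at most $3nQ$ times the supremum in Lemma 9. With $r=\eta^{-2}$ and (6), that supremum has mean $O(\eta^2)$. Summing over $z$ and $j$ and using (10), we conclude that typically
$$\bar\gamma_{\mathcal T}:=\mathbb E_x\mathbf 1_G\min(y\bar f,1)\ \lesssim\ \eta^{3/2}. \tag{11}$$

### A.6 The Contradiction

Let $\gamma_{\mathcal T}=\mathbb E_x\mathbf 1_G\min(yf,1)$. This is at most $1$, and its mean is at least $\gamma-1/L-2/L^2\ge3\gamma/4$. So $\gamma_{\mathcal T}\ge\gamma/2$ with probability at least $\gamma/4$.

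By (7), $\mathbb E\,\mathbf 1_{G^c}\chi\le2\eta/L$. So typically $\mathbb E_x\mathbf 1_{G^c}\chi\le\eta/2$. For large $C_0$, some task satisfies both of these inequalities and (11). Fix such a task.

If $\omega\le8/\eta$, then $\bar\gamma_{\mathcal T}\ge\gamma_{\mathcal T}/\omega\ge\gamma\eta/16$.

If $\omega>8/\eta$, then $a'(\mathcal T)>0$, and (7) gives $\mathbb E_x\mathbf 1_G\chi\ge\eta/2$. Since $\gamma_{\mathcal T}\ge0$, we have $\mathbb E_x\mathbf 1_G(yf)_-\le1$. Every real $m$ satisfies $\min(m,1)\ge m^2/(1+m^2)-2m_-$. Therefore
$$\bar\gamma_{\mathcal T}\ge\eta/2-2/\omega\ge\eta/4 .$$

In both cases $\bar\gamma_{\mathcal T}\ge\eta/(16L)$. This contradicts (11) for large $C_1$. ∎

## B Proofs of Theorems 2 and 4

Given the classes of a task, let $\nu$ be the law of a labeled query. Regard the label $y$ as an element of $L^2(\nu;\mathbb R^N)$. For $|g|\le1$, define an operator on this space by $(Aa)(x)=\mathbb E_{z\sim\nu}\,g(x,z)a(z)$. Then $\|A\|\le1$.

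**Lemma 10.** *For $|g|\le1$, $0\le\lambda\le N^2$ and $t\in(0,\infty]$, there are tags and a positive definite kernel for which rule (1), with $f_\theta=0$, has squared loss at most $\mathbb E\|y-\lambda AA^*y\|^2+O(k^{-1/2})$.*

*Proof.* Put $\delta=1/(3\sqrt k)$. A tag has three independent parts:

- a level $1$, $2$ or $3$, with probabilities $\delta$, $\delta$ and $1-2\delta$;
- a uniform sign $\xi$;
- a uniform serial number from a large finite set.

Define a matrix $\Gamma$ on tagged inputs by
$$\Gamma(z,z')=-\frac{\xi_z\,g(z',z)}{n\delta}\ \text{ for levels }(2,1),\qquad\Gamma(x,z)=\frac{\lambda\,\xi_z\,g(x,z)}{n\delta}\ \text{ for levels }(3,2),$$
with all other entries zero. Let $\Delta$ be diagonal with entries $\beta^{\mathrm{level}(x)}$, and put
$$K=(I+\Gamma)\Delta(I+\Gamma)^\top .$$
This kernel is positive definite. As $\beta\to\infty$ we have $\Delta\Gamma^\top\Delta^{-1}\to0$, so $K\Delta^{-1}\to I+\Gamma$. For distinct support points it follows that
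$$K(x,S)K(S,S)^{-1}\longrightarrow(I+\Gamma)(x,S)\,\big[(I+\Gamma)(S,S)\big]^{-1}.$$

Multiplying $K$ by a large constant makes (1) arbitrarily close to interpolation, with the labels of repeated points averaged. The limiting predictor is bounded independently of the number of serial numbers, because $\Gamma^3=0$. Coincidences among the tagged points therefore contribute arbitrarily little. All spaces are finite, so it suffices to analyze the limit on distinct points.

Let $S_i$ be the support examples of level $i$, and put $\hat a(z)=\frac1{n\delta}\sum_{z'\in S_1}g(z',z)\,y_{z'}$, where $y_{z'}$ is the label of $z'$. Queries of levels $1$ and $2$ receive the predictions $0$ and $-\xi_x\hat a(x)$. These have second moment $O(1)$, so they contribute $O(\delta)$ to the loss. A query of level $3$ receives
$$h(x)=\frac{\lambda}{n\delta}\sum_{z\in S_2}\xi_z\,g(x,z)\,y_z+\frac{\lambda}{n\delta}\sum_{z\in S_2}g(x,z)\,\hat a(z).$$

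Condition on the classes and the query. The first sum has mean zero and variance $O(1/(n\delta))$. The second is a sum over ordered pairs of different support entries, and its mean is $\lambda(AA^*y)(x)+O(1/n)$. Only pairs that share an entry are correlated, so its variance is
$$O\big((n^3\delta^3+n^2\delta^2)/(n\delta)^4\big)=O(k^{-1/2}).$$
Adding squared bias and variance proves the lemma. ∎

*Proof of Theorem 2.* Take $\lambda=1$ and a function $g$ that attains $\rho$. Since $\|A\|\le1$,
$$\|y-AA^*y\|^2\le\|y\|^2-\|A^*y\|^2 .$$
Put $m_j(z)=p_{c_j}g(\cdot,z)$, and let $\bar m$ be the average of the $m_j$. Then
$$|A^*y(z)|^2=N^{-2}\sum_j(m_j-\bar m)^2\ge(m_1-m_2)^2/(2N^2).$$
If $z$ has label $1$, Jensen's inequality over $c_2$ gives
$$\mathbb E(m_1-m_2)^2\ge\mathbb E\big((p_{c_1}-p)g(\cdot,z)\big)^2\ge\rho^2 .$$
The other labels are symmetric. So $\mathbb E\|A^*y\|^2\ge\rho^2/(2N^2)$, and Lemma 10 completes the proof. ∎

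*Proof of Theorem 4.* Give each non-vertical line $c$ an independent uniform sign $\sigma(c)$. Let $g(x,z)$ be the sign of the line through $x$ and $z$, and let it be $0$ if their abscissae agree. This function is symmetric.

If $z$ lies on $c$, then $p_cg(\cdot,z)=(1-1/q)\sigma(c)$. Otherwise the points of $c$ with other abscissae determine $q-1$ different lines through $z$, and $p_cg(\cdot,z)$ has mean square at most $1/q$. An example of one class lies on an independent class with probability $1/q$.

For $z$ with label $i$, put $a(z)=\sigma(c_i)y_i$. Averaging over classes and signs, the preceding facts give
$$\mathbb E\|NA^*y-a\|^2=O(1/q),\qquad\mathbb E\|NAa-y\|^2=O(1/q).$$
Hence $\mathbb E\|y-N^2AA^*y\|^2=O(1/q)$ for some fixed choice of signs. Apply Lemma 10 with $\lambda=N^2$. ∎

## C Proof of Theorem 5

**Lemma 11.** *Let inputs be $m$-bit strings. Suppose a Boolean circuit of size $Z$ computes a label $\hat\jmath$ from the support list and the query. For every $\epsilon_0>0$, there are a ReLU network with skip connections of size $\mathrm{poly}(Z,m,k)$, an initialization and a step size with the following property. After one gradient step on all parameters for the loss $\frac12\sum_{z\in S}|f(z)-y_z|^2$, the output is always within $\epsilon_0$ of $y_{\hat\jmath}$.*

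*Proof.* Read $x$ as an integer, and let $\phi_1(x),\dots,\phi_r(x)$ be the bits of $1,x,\dots,x^k$. Let $n_{jl}$ be the sum of $\phi_l$ over the support examples with label $j$. These counts determine the first $k$ power sums of the examples of each class. Newton's identities and integer root finding then recover the examples in polynomial time.

There is therefore a circuit $\mathsf D$ of polynomial size that maps the counts and the query to $e_{\hat\jmath}$, with the examples of each class taken in sorted order. We use this order for support lists throughout. We let $\mathsf D$ output $0$ when all counts vanish.

Implement every threshold gate as $(1-(v)_+)_+$, where $v$ is affine in the inputs of the gate and scaled to avoid the interval $(-1,2)$. No derivative passes through such a gate to $v$. If the gate outputs $0$, all of its parameters have zero derivative.

Add memory units $\mu_{jl}$, each consisting of a bias initialized to $1$. Let $\bar\phi_l=1-\phi_l$ be computed by gates, and define
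$$f_j(x)=-\frac1N+\epsilon\sum_l\big(\mu_{jl}-2\bar\phi_l(x)\big)_++\mathsf D_j .$$
The circuit $\mathsf D$ reads the counts through gates that test $(\mu_{jl}-1)/\epsilon^2>i-\frac12$ for $i=1,\dots,k$.

At initialization $\mathsf D=0$. So neither the parameters of $\mathsf D$ nor its outgoing weights receive a gradient. The gates computing $\bar\phi_l$ receive none either: either $\bar\phi_l=0$, or the unit that it feeds is strictly inactive.

The residual at a support point with label $i$ is $-e_i+O(\epsilon r)$. A step of size $\epsilon$ therefore sets
$$\mu_{jl}=1+\epsilon^2\big(n_{jl}+O(\epsilon nr)\big).$$
The remaining parameters change by $O(\epsilon n)$. For small $\epsilon$ the counts are read correctly, and the output is $y_{\hat\jmath}+O(\epsilon nr)$. ∎

*Proof of Theorem 5.* On a random parabola, the ordinates at three distinct abscissae are independent and uniform. So $\|P_3-p^{\otimes3}\|_1\le6/q$, and (2) gives $\rho^2\le24/q$. Theorem 1 yields the lower bound.

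For the upper bound, output the first label whose three examples have distinct abscissae and determine a parabola through the query. Output label $1$ if there is none. This rule does not depend on the order of the examples and has a circuit of size $\mathrm{poly}(d)$. It errs with probability at most $3/q+(N-1)/q$. Apply Lemma 11 with $\epsilon_0=1/q$. ∎

## D Proof of Theorem 6

*(a)* Let $z_j$ be the example with label $j$. The posterior probability of label $j$ is proportional to $K(x,z_j)$, where
$$K(x,z)=\mathbb E_c\,\frac{p_c(x)}{p(x)}\,\frac{p_c(z)}{p(z)} .$$
This kernel is positive semidefinite. With $\Theta=\epsilon K$ and $f_\theta=0$, rule (1) gives $h(x)=\epsilon t\sum_jK(x,z_j)y_j+O(\epsilon^2)$. For small $\epsilon$, every largest coordinate of $h$ is a Bayes decision.

*(b)* Put $R=T^3$, $M=T^8$ and $\mathcal X=[T]\times[R]$. Take $M$ equally likely classes, each uniform on the graph of an independent uniformly random function $[T]\to[R]$.

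*Upper bound.* Output the first label whose two examples lie, together with the query, on one of the $M$ graphs. The true label always passes this test. Averaged over the graphs, a wrong label passes with probability at most
$$3/T+1/M+2/R+M/R^3=O(1/T).$$
So with probability at least $1/2$ over the graphs, the error is $O(1/T)$. The rule has a circuit of size $\mathrm{poly}(T)$, and Lemma 11 applies.

*Lower bound.* Predictions are given by the largest score, with ties broken by the smallest label. Suppose a linearized learner has accuracy at least $1/N+\gamma+N^2/M$. Partition the classes at random into $M/N$ ordered groups, and draw a support list for each group. Each group is distributed as a task conditioned on having distinct classes. So for some partition and support lists, the average accuracy is at least $1/N+\gamma$.

We now count the possible prediction tables without reference to the graphs. There are at most $M^M|\mathcal X|^{kM}$ choices of a partition and support lists. For each choice, the predictions on all of $\mathcal X$ are determined by the signs of $O(M|\mathcal X|)$ quadratic polynomials. Their variables are the $s|\mathcal X|^2=sM$ values of spanning functions for the spaces $U_z$, together with $O(kM)$ coefficients.

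By the theorem of Warren (1968), in its standard form that allows zero signs, $m$ quadratic polynomials in $v$ variables have at most $(Cm)^v$ sign patterns. So there are $\exp(O(kM\log T))$ pairs of a partition and a prediction table.

For a fixed pair, the average accuracy is the mean of $MT$ independent indicators, one for each value of each random function. Its expectation is exactly $1/N$. By Hoeffding's inequality, it reaches $1/N+\gamma$ with probability at most $e^{-2\gamma^2MT}$.

Take $\gamma=C\sqrt{k\log T/T}$ with $C$ large. A union bound over the pairs and over all $k$ gives a failure probability of at most $1/4$. Some choice of graphs therefore satisfies both bounds. ∎
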